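# Choosing the center in ellipsoid fitting

Claude

*Autonomous unpublished manuscript*

**Skewness, thresholds, and fitting error**

## Abstract

Let $n\sim\alpha d^2$ points have independent standardized subgaussian coordinates with third moment $\gamma$ and fourth moment $\kappa>1+\gamma^2$. An ellipsoid centered at the mean is known to fit them up to a threshold $\alpha_\star(\kappa)$, whatever the value of $\gamma$. We ask whether another center does better, and find that the mean is a worst choice. Every prescribed center has a sharp threshold between $\alpha_\star(\kappa)$ and $\alpha_\star(\kappa-\gamma^2)$, and we characterize the centers attaining either end. The upper end is also the threshold for a center chosen from the data, for which we find the limiting fitting error. For skewed data, a displacement of bounded length already changes the threshold, and we compute the change along the diagonal.

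Consequently, for i.i.d. coordinates of mean $\mu$, ellipsoids centered at the origin have threshold $\alpha_\star(\kappa)$ if $\mu\gamma\ge0$ and $\alpha_\star(\kappa-\gamma^2)$ if $\mu\gamma<0$. The case $\gamma=0$ settles the existence problem for dense shifts left open in [1].

## 1 Statement and scope

Let $Z_1,\dots,Z_n$ be independent copies of a vector $\xi\in\mathbb R^d$ whose coordinates are independent and satisfy

$$\mathbb E\xi_j=0,\quad \mathbb E\xi_j^2=1,\quad \mathbb E\xi_j^3=\gamma,\quad \mathbb E\xi_j^4=\kappa,\quad \mathbb Ee^{\xi_j^2/K^2}\le2. \tag{1}$$

The parameters $\gamma$, $\kappa>1$ and $K$ are fixed, and $n/d^2\to\alpha\in(0,\infty)$. After a reflection we may assume $\gamma\ge0$. Put

$$\kappa_0=\kappa-\gamma^2,\qquad \sigma^2=\kappa_0-1=\mathbb E(\xi_j^2-\gamma\xi_j-1)^2,\qquad u=\mathbf 1/\sqrt d.$$

Only two-point laws have $\sigma=0$. We assume $\sigma>0$ except in Corollary 1.4 and Section 7.1.

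A *fit with center* $c$ is a matrix $Q\succeq0$ with $(Z_i-c)^{\mathsf T}Q(Z_i-c)=1$ for all $i$. Equivalently, it is an origin-centered fit of the sample shifted by $-c$. The fitting error at $c$ is

$$\Gamma(c)=\min_{R\succeq0,\ \operatorname{tr}R=d}\ \min_{b\in\mathbb R}\ \frac1{nd}\sum_{i=1}^n\big((Z_i-c)^{\mathsf T}R(Z_i-c)-b\big)^2.$$

Let $\nu$ be the semicircle law on $[-\sqrt2,\sqrt2]$, and set $m(t)=\int(z-t)_+\,d\nu$ and $v(t)=\int(z-t)_+^2\,d\nu$. Koehler and Sohn [2, Theorem 1.2] proved that the threshold for $c=0$ is

$$\alpha_\star(\kappa)=v(\omega_\kappa)+\frac{\kappa-3}2m(\omega_\kappa)^2,\qquad\text{where}\quad \omega_\kappa=\frac{\kappa-3}2m(\omega_\kappa). \tag{2}$$

This function is strictly decreasing, with derivative $-m(\omega_\kappa)^2/2$. It satisfies $\alpha_\star(3)=1/4$ and extends continuously by $\alpha_\star(1)=1/2$. They also proved that $\Gamma(0)$ converges to an explicit number $e_\star(\alpha,\kappa)$, which is positive for $\alpha>\alpha_\star(\kappa)$. Neither quantity involves $\gamma$.

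Below, "with high probability" means with probability tending to one.

**Theorem 1.1 (The threshold for a prescribed center).** *There are deterministic numbers $\alpha_d(c)$, defined in (7), such that the following holds for every deterministic sequence $c_d\in\mathbb R^d$.*

1. *If $\alpha<\liminf\alpha_d(c_d)$, then with high probability there is a positive definite fit with center $c_d$.*
2. *If $\alpha>\limsup\alpha_d(c_d)$, then with high probability there is no fit with center $c_d$.*

*Uniformly over $c\in\mathbb R^d$,*

$$\alpha_\star(\kappa)-o(1)\le\alpha_d(c)\le\alpha_\star(\kappa-\gamma^2)+o(1). \tag{3}$$

For Gaussian data, the note [1] proves that no shift changes the threshold. For symmetric non-Gaussian data it proves nonexistence for all shifts, and existence for shifts supported on $o(d)$ coordinates. By (3), the condition $\gamma=0$ suffices for invariance under all shifts. The next theorem shows that it is also necessary.

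**Theorem 1.2 (Worst, best, and intermediate centers).** *Let $\gamma>0$, and write $c_d=\|c_d\|e_d$ with $\|e_d\|=1$.*

1. *$\alpha_d(c_d)\to\alpha_\star(\kappa)$ if and only if $\min(\|c_d\|,\|e_d+u\|)\to0$.*
2. *$\alpha_d(c_d)\to\alpha_\star(\kappa-\gamma^2)$ if and only if $\|c_d\|\to\infty$ and $\liminf\langle e_d,u\rangle\ge0$.*
3. *For every fixed $t\in\mathbb R$,*

$$\alpha_d(tu)\longrightarrow\alpha_\star\Big(\kappa-\gamma^2+\frac{\gamma^2}{1+2t_+^2}\Big). \tag{4}$$

The displacement in (4) is $t/\sqrt d$ in each coordinate. Part 2 applies to a uniformly random direction, and to a shift of a single coordinate, however slowly its length diverges. Looking at the data gives no further gain.

**Theorem 1.3 (A center chosen from the data).** *If $\alpha<\alpha_\star(\kappa-\gamma^2)$, then with high probability the sample lies on an ellipsoid. If $\alpha>\alpha_\star(\kappa-\gamma^2)$, then with high probability it lies on no quadric with nonzero positive semidefinite quadratic part. For every $\alpha>0$,*

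$$\inf_{c\in\mathbb R^d}\Gamma(c)\xrightarrow{\mathbb P}e_\star(\alpha,\kappa-\gamma^2).$$

In particular, the symmetry hypothesis in the nonexistence part of [1, Theorem 7.1] cannot be dropped. The results also remove the centering assumption from the threshold of [2] for identically distributed coordinates.

**Corollary 1.4 (Identically distributed coordinates with any mean).** *Let the coordinates be i.i.d. copies of a fixed subgaussian variable $X$ with mean $\mu$, skewness $\gamma\in\mathbb R$ and kurtosis $\kappa>1$. Suppose $|X|$ is not constant. The threshold for fits centered at the origin, in the sense of Theorem 1.1, is*

$$\alpha_\star(\kappa)\quad\text{if }\mu\gamma\ge0,\qquad\qquad \alpha_\star(\kappa-\gamma^2)\quad\text{if }\mu\gamma<0.$$

For example, Bernoulli($p$) points in $\{0,1\}^d$ have threshold $\alpha_\star\big(\frac1{p(1-p)}-3\big)$ when $p<1/2$, and threshold $1/2$ when $p>1/2$.

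A variance computation explains (4). Skewness correlates $\|\xi\|^2$ with $\langle u,\xi\rangle$, so a linear term can cancel part of the radial fluctuation. One short axis produces such a term from a small displacement. For $Q=I+s\sqrt d\,uu^{\mathsf T}$ with $s\ge0$,

$$d^{-1}\operatorname{Var}\big((\xi-tu)^{\mathsf T}Q(\xi-tu)\big)\longrightarrow\sigma^2+2s^2+(\gamma-2st)^2.$$

The minimum over $s\ge0$ is $\sigma^2+\gamma^2/(1+2t_+^2)$, which replaces the radial variance $\kappa-1$.

Sections 3–5 identify the threshold with $\alpha_d(c)$, and Section 6 evaluates it. Section 7 treats two-point laws and the mixtures of [1]. Appendix A credits the methods used. We do not treat exact fitting at the critical density, and we give no closed formula for $\alpha_d(c)$ beyond the cases above.

## 2 Inputs and quadratic polynomials

Positive constants $L,\eta$ may change from line to line and never depend on $d$. For a symmetric matrix $Q$, write $q$ for its diagonal vector and $Q^{\rm off}$ for its off-diagonal part. For a center $c=\|c\|e$ put $P=I-ee^{\mathsf T}$; if $c=0$, any unit vector $e$ may be used.

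Let $\mathcal P$ be the space of polynomials $f(z)=z^{\mathsf T}Qz+\ell^{\mathsf T}z+b$, with norm $\|f\|^2=\mathbb Ef(\xi)^2$. Write $Q_f=Q$. The functions

$$1,\qquad z_j,\qquad h(z_j)=\sigma^{-1}(z_j^2-\gamma z_j-1),\qquad z_jz_k\quad(j<k)$$

form an orthonormal basis, and

$$f=\mathbb Ef(\xi)+(\ell+\gamma q)^{\mathsf T}z+\sigma\sum_jq_jh(z_j)+2\sum_{j<k}Q_{jk}z_jz_k. \tag{5}$$

Consequently

$$\operatorname{Var}f(\xi)=2\|Q^{\rm off}\|_F^2+\sigma^2\|q\|^2+\|\ell+\gamma q\|^2. \tag{6}$$

We identify $f$ with its coefficients in this basis. Let $\phi(z)$ list the basis functions, and put $\phi_i=\phi(Z_i)$. Then $f(Z_i)=\langle\phi_i,f\rangle$ and $\mathbb E\phi_i\phi_i^{\mathsf T}=I$. Let $g,g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathcal P$.

The polynomials $(z-c)^{\mathsf T}Q(z-c)+b$ form a subspace $\mathcal P_c$. Those with $Q\succeq0$ form a closed convex cone $\mathcal K_c$. With $\Pi_c$ the metric projection onto $\mathcal K_c$, define

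$$\alpha_d(c)=d^{-2}\,\mathbb E\|\Pi_cg\|^2. \tag{7}$$

This is the normalized statistical dimension of the cone. It is at most $d^{-2}\dim\mathcal P=1/2+o(1)$.

We use the following known results.

**Fitting at the mean** [2, Theorem 1.2]. If $\alpha<\alpha_\star(\kappa)$, then with high probability there is a fit with center $0$ and bounded condition number. If $\alpha>\alpha_\star(\kappa)$, then $\Gamma(0)\to e_\star(\alpha,\kappa)>0$ in probability.

**Interpolation** [2, Theorem 1.9]. For $y\in\mathbb R^n$ put

$$N(y)=\frac{\|y\|_2}d+\frac{(\log d)^4}{\sqrt d}\|y\|_\infty.$$

Let $\alpha<1/2$. With high probability, for every $y$ for which the system $Z_i^{\mathsf T}\Delta Z_i+b=\sqrt d\,y_i$, $i\le n$, has a solution $(\Delta,b)$, it has one with $\|\Delta\|_{\rm op}\le LN(y)$.

**The Gaussian matrix model** [2, Proposition 1.4]. Let $G_i$ be independent symmetric matrices with independent centered Gaussian upper-triangular entries, of variance $(\kappa_0-1)/d$ on the diagonal and $1/d$ off it. Then

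$$\min_{R\succeq0,\ \operatorname{tr}R=d}\ \min_b\frac1n\sum_i(\langle G_i,R\rangle-b)^2\xrightarrow{\mathbb P}e_\star(\alpha,\kappa_0).$$

**Gordon's inequalities** [7], combined with [8, Proposition 10.2]. The map $Gf=(\langle g_i,f\rangle)_{i\le n}$ satisfies

$$\min_{f\in\mathcal K_c,\ \|f\|=1}\|Gf\|_2\ge\sqrt n-d\sqrt{\alpha_d(c)}-O_{\mathbb P}(1), \tag{8}$$

$$\min_{\|y\|_2=1}\ \max_{f\in\mathcal K_c,\ \|f\|=1}\langle y,Gf\rangle\ge d\sqrt{\alpha_d(c)}-\sqrt n-O_{\mathbb P}(1). \tag{9}$$

**Subgaussian estimates** [9]. For a deterministic unit vector $e$, with high probability,

$$\max_i|\langle e,Z_i\rangle|\le\log d,\qquad \max_i\|Z_i\|\le L\sqrt d,\qquad \sum_iZ_iZ_i^{\mathsf T}\preceq2nI. \tag{10}$$

For independent uniform signs $\varepsilon_i$, covariance estimation and symmetrization give

$$\mathbb E\Big\|\sum_i\varepsilon_i(Z_iZ_i^{\mathsf T}-I)\Big\|_{\rm op}\le L\sqrt{nd}. \tag{11}$$

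**Lemma 2.1 (Moments of the features).** *Let $w$ be $\phi(\xi)$ or $g$. For every $f\in\mathcal P$ and every symmetric operator $M$ on $\mathcal P$,*

$$\mathbb E\langle w,f\rangle^8\le L\|f\|^8,\qquad \mathbb E(w^{\mathsf T}Mw-\operatorname{tr}M)^2\le Ld^3(\log d)^4\|M\|_{\rm op}^2. \tag{12}$$

*Proof.* Both bounds are immediate for $g$. For $w=\phi(\xi)$, the first follows from (5), using Rosenthal's inequality for the two sums of independent terms and the Hanson–Wright inequality for the last sum.

For the second, let $w^{(j)}$ result from resampling $\xi_j$, and let $I_j$ index the basis functions involving $z_j$. The difference $w-w^{(j)}$ is supported on $I_j$. The Efron–Stein inequality and exchangeability give

$$\operatorname{Var}(w^{\mathsf T}Mw)\le2\sum_j\mathbb E\big[\|w-w^{(j)}\|^2\,\|(Mw)_{I_j}\|^2\big].$$

With $T=1+\max_j\xi_j^2$, we have $\mathbb E[\|w-w^{(j)}\|^2\mid\xi]\le LdT^2$. Each index lies in at most two of the $I_j$, so

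$$\sum_j\|(Mw)_{I_j}\|^2\le2\|M\|_{\rm op}^2\|w\|^2\le Ld^2T^2\|M\|_{\rm op}^2.$$

Finally, $\mathbb ET^4\le L(\log d)^4$. □

## 3 Interpolation that preserves the center

Adding $\Delta$ to the quadratic part changes the linear part by $-2\Delta c$, which can be arbitrarily large. For Gaussian data this is avoided in [1] by rotating $c$ onto a coordinate axis. We show that one can impose $\Delta c=0$ without rotating. The first lemma removes the solvability proviso from the interpolation input.

**Lemma 3.1 (Large spaces rarely vanish).** *Fix $\epsilon>0$. If $V$ is a space of polynomials of degree at most two with $\dim V\ge\epsilon d^2$, then for large $d$ all its members vanish at $\xi$ with probability at most $e^{-\eta d}$.*

*Proof.* For an independent copy $\xi_j'$, Cauchy–Schwarz gives $\mathbb P(\xi_j\ne\xi_j')\ge4/(2\kappa+6)$. Hence all atoms of the coordinates have mass at most some fixed $\theta<1$.

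Replace $V$ by its intersection with the span of the $z_jz_k$, $j<k$. Its dimension is still at least $\epsilon d^2/2$. A member involving only $z_1,\dots,z_k$ has the form $z_kl+r$, where $l$ is linear and $l,r$ involve only earlier variables. Let $U_k$ be the space of the forms $l$ that occur. Then $\sum_k\dim U_k=\dim V$, so at least $\epsilon d/4$ indices satisfy $\dim U_k\ge\epsilon d/4$.

For such an index, the vanishing of $U_k$ determines $\dim U_k$ coordinates from the others. It therefore has probability at most $\theta^{\epsilon d/4}$. If $U_k$ does not vanish, then the vanishing of $V$ determines $\xi_k$ from the earlier coordinates. Exposing the coordinates in order bounds the total probability by $(d+1)\theta^{\epsilon d/4}$. □

**Lemma 3.2 (Interpolation on a hyperplane).** *Let $\alpha<1/2$, let $e$ be a deterministic unit vector, and put $P=I-ee^{\mathsf T}$. With high probability, for every $y\in\mathbb R^n$ there are a symmetric $\Delta=P\Delta P$ and $b\in\mathbb R$ with*

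$$Z_i^{\mathsf T}\Delta Z_i+b=\sqrt d\,y_i\quad(i\le n),\qquad \|\Delta\|_{\rm op}\le LN(y).$$

*Proof.* The quadratic forms vanishing at $Z_1,\dots,Z_{i-1}$ form a space of dimension at least $d^2/2-n$. By Lemma 3.1 and a union bound, evaluation of quadratic forms on the sample has rank $n$ with high probability. The interpolation input then applies to every $y$.

For a symmetric matrix $A$, put $y(A)_i=Z_i^{\mathsf T}(A-PAP)Z_i/\sqrt d$. We have

$$z^{\mathsf T}(A-PAP)z=\langle e,z\rangle\langle Ae+PAe,z\rangle.$$

Thus (10) gives $\|y(A)\|_2\le L\sqrt d\log d\,\|A\|_{\rm op}$ and $\|y(A)\|_\infty\le L\log d\,\|A\|_{\rm op}$. Simultaneously for all $A$,

$$N(y(A))\le L\frac{(\log d)^5}{\sqrt d}\|A\|_{\rm op}. \tag{13}$$

Starting from $y^0=y$, interpolate $y^k$ by $(\Delta_k,b_k)$ and set $y^{k+1}=y(\Delta_k)$. For large $d$ we get $N(y^{k+1})\le N(y^k)/2$, while

$$Z_i^{\mathsf T}P\Delta_kPZ_i+b_k=\sqrt d\,(y_i^k-y_i^{k+1}).$$

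Summing over $k$ proves the lemma with $\Delta=\sum_kP\Delta_kP$. □

## 4 Comparison with Gaussian features

Let $\mathcal V$ be $\mathcal P$ or $\mathcal P_{c_d}$. Fix a deterministic affine subspace $\mathcal A\subseteq\mathcal V$ and a deterministic matrix $Q_0$, and put

$$\mathcal D=\{f\in\mathcal A:Q_f\succeq Q_0\},\qquad \mathcal D^\circ=\{f\in\mathcal A:Q_f\succ Q_0\}.$$

For a tuple $\mathbf w=(w_1,\dots,w_n)$ and $\lambda\ge0$, define

$$F(f)=\sum_i\langle w_i,f\rangle^2+n\lambda\|f\|^2,\qquad \Phi_\lambda(\mathbf w)=\frac1n\inf_{\mathcal D}F.$$

Write $\boldsymbol\phi=(\phi_i)$ and $\mathbf g=(g_i)$. The next lemma uses the barrier method of [2, Section 2.2]. We prove it in full because its bounds must be independent of $\|c_d\|$.

**Lemma 4.1 (Comparison, uniformly in the center).** *Suppose that $\mathcal D^\circ\ne\varnothing$ and that $\mathcal D$ contains some $f_1$ with $\|f_1\|\le L$. For fixed $\lambda>0$,*

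$$\Phi_\lambda(\boldsymbol\phi)-\Phi_\lambda(\mathbf g)\xrightarrow{\mathbb P}0.$$

*Moreover, there is a random $f^\circ\in\mathcal D^\circ$ with*

$$\frac1n\sum_if^\circ(Z_i)^2\le\Phi_\lambda(\boldsymbol\phi)+o_{\mathbb P}(1),\qquad \max_i|f^\circ(Z_i)|=O_{\mathbb P}(d^{1/4}).$$

*Proof.* Let each $w_i$ be either $\phi_i$ or $g_i$. Constants in this proof may depend on $\lambda$.

*The barrier.* The function $d\|f\|^2-\log\det(Q_f-Q_0)$ is strictly convex on $\mathcal D^\circ$, and it diverges at the boundary and at infinity. Let $f_0$ be its minimizer, and let $\mathcal B\ge0$ be this function minus its minimum.

For $f\in\mathcal D$ and $f_\epsilon=(1-\epsilon)f+\epsilon f_0$, we have $Q_{f_\epsilon}-Q_0\succeq\epsilon(Q_{f_0}-Q_0)$. Hence

$$0\le\mathcal B(f_\epsilon)\le d(1-\epsilon)(\|f\|^2-\|f_0\|^2)+d\log(1/\epsilon). \tag{14}$$

Taking $f=f_1$ and $\epsilon=1/2$ shows that $\|f_0\|\le L$. By (12), $\mathbb E(F(f_0)/n)^4\le L$.

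Set $\Psi=\min_{\mathcal D^\circ}(F+\sqrt d\,\mathcal B)$. Apply (14) to the minimizer of $F$ on $\mathcal D$, with $\epsilon=1/d$. Since $F$ is convex,

$$0\le\Psi-n\Phi_\lambda\le\frac{F(f_0)}d+d^{3/2}\Big(\frac{F(f_0)}{n\lambda}+\log d\Big).$$

The right side has expectation $o(n)$, so it suffices to compare the values $\Psi/n$.

*Adding one observation.* Delete the term $\langle w_i,f\rangle^2$ from the objective defining $\Psi$. Let $\Psi_i$ be the new minimum, let $\hat f_i$ be the minimizer, and put $a_i=\langle w_i,\hat f_i\rangle$. The polynomial $\hat f_i$ is independent of $w_i$ and satisfies $n\lambda\|\hat f_i\|^2\le F(f_0)$. Therefore $\mathbb Ea_i^8\le L$.

For $x\in\mathcal A-\mathcal A$, let $s_1,\dots,s_d$ be the eigenvalues of $A^{-1/2}Q_xA^{-1/2}$, where $A=Q_{\hat f_i}-Q_0$. The linear term of the deleted objective vanishes at $\hat f_i$. Its increment in direction $x$, and the quadratic approximation to that increment, are thus

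$$T(x)=H_0(x)+\sqrt d\sum_k\big(s_k-\log(1+s_k)\big),\qquad H(x)=H_0(x)+\frac{\sqrt d}2\sum_ks_k^2.$$

Here $H_0(x)=\sum_{j\ne i}\langle w_j,x\rangle^2+(n\lambda+d^{3/2})\|x\|^2$, and $T=+\infty$ if some $s_k\le-1$. If either $T(x)$ or $H(x)$ is at most $d^{1/4}$, then $\max_k|s_k|\le2d^{-1/8}$ for large $d$. In that case $T(x)=(1+O(d^{-1/8}))H(x)$.

Let $M$ be the inverse of the form $H$ on $\mathcal A-\mathcal A$, extended by zero. It is independent of $w_i$, and $0\preceq M\preceq I/(n\lambda)$. We have

$$\Psi-\Psi_i=\min_x\{T(x)+(a_i+\langle w_i,x\rangle)^2\},$$

$$\frac{a_i^2}{1+w_i^{\mathsf T}Mw_i}=\min_x\{H(x)+(a_i+\langle w_i,x\rangle)^2\}.$$

Both minima lie in $[0,a_i^2]$. If $a_i^2\le d^{1/4}$, the comparison of $T$ and $H$ applies at both minimizers. Otherwise $a_i^2\le d^{-1/4}a_i^4$. In either case,

$$\Big|\Psi-\Psi_i-\frac{a_i^2}{1+\operatorname{tr}M}\Big|\le Ld^{-1/8}(a_i^2+a_i^4)+a_i^2\,|w_i^{\mathsf T}Mw_i-\operatorname{tr}M|. \tag{15}$$

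By (12) and Cauchy–Schwarz, the right side has expectation $O(d^{-1/8})$.

*Replacement and concentration.* Given the other observations, $a_i^2$ has mean $\|\hat f_i\|^2$ for both choices of $w_i$. By (15), replacing $\phi_i$ with $g_i$ changes $\mathbb E\Psi$ by $O(d^{-1/8})$. Hence $\mathbb E\Psi(\boldsymbol\phi)-\mathbb E\Psi(\mathbf g)=o(n)$. The Efron–Stein inequality gives $\operatorname{Var}\Psi\le\sum_i\mathbb Ea_i^4\le Ln$, which proves the comparison.

Let $f^\circ$ be the minimizer defining $\Psi(\boldsymbol\phi)$. Its squared residuals sum to at most $\Psi$. Also,

$$\Psi_i+f^\circ(Z_i)^2\le\Psi\le\Psi_i+a_i^2,$$

and $\max_i|a_i|=O_{\mathbb P}(n^{1/8})$ by the eighth-moment bound. □

## 5 Existence, nonexistence, and fitting error

Write $c=c_d$. The polynomial

$$f_P(z)=\big(z^{\mathsf T}Pz-(d-1)\big)/\sqrt d$$

belongs to $\mathcal K_c$ because $Pc=0$. By (6), its norm is bounded independently of $c$.

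### 5.1 Existence below the threshold

Suppose $\alpha<\liminf\alpha_d(c)$; in particular $\alpha<1/2$. By (9) and separation of convex sets, with high probability the image under $G$ of $\{f\in\mathcal K_c:\|f\|\le1\}$ contains the ball of radius $\eta d$ about the origin. Also $\|Gf_P\|_2\le Ld$ with high probability. Thus some $f\in f_P+\mathcal K_c$ has $Gf=0$ and $\|f\|\le L_1$, for a constant $L_1$.

Apply Lemma 4.1 with $\mathcal A=\mathcal P_c$ and $Q_0=P/\sqrt d$, so that $\mathcal D=f_P+\mathcal K_c$. We have just shown that $\Phi_\lambda(\mathbf g)\le\lambda L_1^2$ with high probability. The lemma gives $f^\circ\in\mathcal P_c$ with $Q_{f^\circ}\succ P/\sqrt d$, whose residuals $y_i=-f^\circ(Z_i)$ satisfy

$$N(y)\le L_1\sqrt{\alpha\lambda}+o_{\mathbb P}(1).$$

Neither $L_1$ nor the constant of Lemma 3.2 depends on $\lambda$. For a small fixed $\lambda$, that lemma therefore interpolates $y$ by some $\Delta=P\Delta P$ with $\|\Delta\|_{\rm op}\le1$. The polynomial

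$$f=f^\circ+(z^{\mathsf T}\Delta z+b)/\sqrt d$$

lies in $\mathcal P_c$, vanishes on the sample, and has $Q_f\succ(P+\Delta)/\sqrt d\succeq0$. The common value of $(Z_i-c)^{\mathsf T}Q_f(Z_i-c)$ is positive, since $Z_1\ne Z_2$ with high probability. Dividing by it proves part 1 of Theorem 1.1.

### 5.2 Nonexistence above the threshold

Now take $Q_0=0$ and $\mathcal A=\{f\in\mathcal V:\operatorname{tr}Q_f=\sqrt d\}$. Lemma 4.1 applies with $f_1=\frac d{d-1}f_P$. For $\mathcal V=\mathcal P_c$ we have $\Phi_0(\boldsymbol\phi)=\Gamma(c)$.

**Lemma 5.1 (Removing the ridge).** *On this trace slice, $\Phi_0(\boldsymbol\phi)-\Phi_0(\mathbf g)\to0$ in probability.*

*Proof.* Let $\mathbf w$ be either tuple. For $R\ge1$ put

$$\mathcal T=\{f\in\mathcal V:\|f\|=1,\ Q_f\succeq0,\ \operatorname{tr}Q_f\le\sqrt d/R\}.$$

Split $f\in\mathcal T$ into the last sum in (5) and the rest. The first part contributes $\langle Q_f,Y\rangle\le\operatorname{tr}Q_f\,\|Y\|_{\rm op}$ to $\sum_i\varepsilon_i\langle w_i,f\rangle$. For $\boldsymbol\phi$, the matrix $Y$ is the off-diagonal part of the matrix in (11). For $\mathbf g$, it is a Gaussian Wigner matrix with zero diagonal and entry variance $n$. In both cases $\mathbb E\|Y\|_{\rm op}\le L\sqrt{nd}$.

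The rest of $f$ lies in the unit ball of a fixed space of dimension at most $2d+1$. Hence

$$\mathbb E\sup_{f\in\mathcal T}\frac1n\sum_i\varepsilon_i\langle w_i,f\rangle\le\frac{Ld}{R\sqrt n}+\sqrt{\frac{2d+1}n}.$$

Let $\chi(t)=\min(|t|,1)$. By (12) and the Paley–Zygmund inequality, $\mathbb E\chi(\langle w_i,f\rangle)\ge2\eta$ for all unit $f$. Fix $R$ large. Symmetrization, contraction and the bounded differences inequality show that, with high probability, $n^{-1}\sum_i\chi(\langle w_i,f\rangle)\ge\eta$ throughout $\mathcal T$. On this event,

$$\frac1n\sum_i\langle w_i,f\rangle^2\ge\eta^2\|f\|^2\qquad(f\in\mathcal D,\ \|f\|\ge R).$$

The mean squared residual of $f_1$ is at most a constant with high probability. So the infimum defining $\Phi_0$ is attained in a ball of fixed radius $R'$, and $\Phi_0\le\Phi_\lambda\le\Phi_0+\lambda R'^2$. Apply Lemma 4.1, and then let $\lambda\downarrow0$. □

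By (6), every $f\in\mathcal D$ satisfies

$$\|f\|\ge\sigma\|q\|\ge\sigma\operatorname{tr}Q_f/\sqrt d=\sigma. \tag{16}$$

Together with (8) and Lemma 5.1, this gives

$$\Gamma(c)\ge\sigma^2\big(1-\sqrt{\alpha_d(c)/\alpha}\big)_+^2-o_{\mathbb P}(1).$$

A fit would force $\Gamma(c)=0$. This proves part 2 of Theorem 1.1.

### 5.3 The error with a free center

Take $\mathcal V=\mathcal P$. Polynomials with $Q_f\succ0$ are dense in $\mathcal D$, and each belongs to some $\mathcal P_c$. Therefore $\Phi_0(\boldsymbol\phi)=\inf_c\Gamma(c)$.

In (5), the coefficients of $1,z_1,\dots,z_d$ now vary freely for each fixed $Q_f$. The other terms contribute $\langle G_i,\sqrt d\,Q_f\rangle$ to $\langle g_i,f\rangle$, where the $G_i$ follow the Gaussian matrix model with parameter $\kappa_0=1+\sigma^2$. Minimizing over the free coefficients projects these $n$ measurements onto an independent subspace of codimension $d+1$.

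By rotation invariance in $\mathbb R^n$, the value $\Phi_0(\mathbf g)$ has the law of $(n-d)/n$ times the value of the Gaussian matrix model with $n-d$ observations. It converges to $e_\star(\alpha,\kappa_0)$, and Lemma 5.1 gives the error limit in Theorem 1.3.

For $\alpha>\alpha_\star(\kappa_0)$ the limit is positive, so no member of $\mathcal D$ vanishes on the sample. This proves the nonexistence assertion. The existence assertion follows from Theorems 1.1 and 1.2 with $c_d=\mathbf 1$, once the next section has evaluated $\alpha_d$.

## 6 The threshold as a function of the center

### 6.1 Two variational bounds

Let $W$ be a GOE matrix with off-diagonal variance $1/(2d)$, so that its limiting spectral law is $\nu$. Define

$$E(Q)=\frac1d\Big(\|Q\|_F^2+\frac{\kappa_0-3}2\|q\|^2\Big),\qquad r(Q)=\frac{\gamma q-2Qc}{\sqrt d},$$

$$J(Q)=\frac2d\langle W,Q\rangle-E(Q)-\frac12\|r(Q)\|^2.$$

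Since $\kappa_0>1$, the form $E$ is comparable to $\|Q\|_F^2/d$. We write $E(\cdot,\cdot)$ for its inner product. For every deterministic sequence of centers,

$$\alpha_d(c)=\max_{Q\succeq0}J(Q)+o_{\mathbb P}(1). \tag{17}$$

To see this, take $\sqrt{2d}\,W_{jk}$ to be the coordinate of $g$ along $z_jz_k$. Then (5) gives

$$\langle g,f\rangle=\sqrt{2d}\,\langle W,Q_f\rangle+O_{\mathbb P}(\sqrt d)\,\|f\|$$

uniformly in $f$. By (6), the least value of $\|f\|^2$ on $\mathcal P_c$ with $Q_f=Q$ is $2dE(Q)+d\|r(Q)\|^2$. Now $\|\Pi_cg\|$ is the maximum of $\langle g,f\rangle$ over $f\in\mathcal K_c$ with $\|f\|\le1$. Optimizing $J$ along rays therefore gives $\|\Pi_cg\|/d=(\max J)^{1/2}+o_{\mathbb P}(1)$. Gaussian concentration of the 1-Lipschitz function $\|\Pi_cg\|$ proves (17).

For fixed $\delta\ge0$ put

$$\omega=\omega_{\kappa_0+\delta},\qquad m_\delta=m(\omega),\qquad S=(W-\omega I)_+.$$

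Here $m_\delta>0$: otherwise (2) would give $\omega=0$, whereas $m(0)>0$. We have $\|S\|_{\rm op}=O_{\mathbb P}(1)$. The semicircle law, orthogonal invariance and concentration on the sphere give

$$\max_j|S_{jj}-m_\delta|=o_{\mathbb P}(1),\qquad \|S\|_F^2/d=v(\omega)+o_{\mathbb P}(1). \tag{18}$$

Since $\langle W,S\rangle=\|S\|_F^2+\omega\operatorname{tr}S$, equation (2) yields

$$\frac{\langle W,S\rangle}d\xrightarrow{\mathbb P}\alpha_\star(\kappa_0+\delta),\qquad E(S)\xrightarrow{\mathbb P}\alpha_\star(\kappa_0+\delta)-\frac\delta2m_\delta^2. \tag{19}$$

**Lemma 6.1 (Upper bound with a remainder).** *Let $\hat Q$ maximize $J$ over $Q\succeq0$, and put $\tau=\operatorname{tr}\hat Q/d$. Then $\|\hat Q\|_F=O_{\mathbb P}(\sqrt d)$, and*

$$\alpha_d(c)\le\alpha_\star(\kappa_0+\delta)+\frac12\Big(\delta\tau^2-2E(\hat Q-S)-\|r(\hat Q)\|^2\Big)+o_{\mathbb P}(1). \tag{20}$$

*Proof.* The norm bound follows from $J(\hat Q)\ge0$ and $\|W\|_F=O_{\mathbb P}(\sqrt d)$. Since $W\preceq S+\omega I$ and $\hat Q\succeq0$, equations (2) and (18) give

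$$\frac1d\langle W,\hat Q\rangle\le\frac1d\langle S,\hat Q\rangle+\omega\tau=E(S,\hat Q)+\frac\delta2m_\delta\tau+o_{\mathbb P}(1).$$

Thus

$$J(\hat Q)\le E(S)-E(\hat Q-S)+\delta m_\delta\tau-\tfrac12\|r(\hat Q)\|^2+o_{\mathbb P}(1).$$

Now use (17), (19) and $2m_\delta\tau-m_\delta^2\le\tau^2$. □

**Lemma 6.2 (Lower bound from one spike).** *For a deterministic $x\in\mathbb R^d$ write $x^{(2)}=(x_j^2)_j$, and set*

$$\rho(x)=2\|x\|^4+(\kappa_0-3)\|x^{(2)}\|^2+\big\|\gamma u+\gamma x^{(2)}-2\langle x,c\rangle x\big\|^2.$$

*If $\|x\|$ and $\rho(x)$ remain bounded, then*

$$\alpha_d(c)\ge\alpha_\star(\kappa_0+\delta)+\frac{m_\delta^2}2\big(\delta-\rho(x)\big)-o(1). \tag{21}$$

*Proof.* Evaluate $J$ at

$$Q=PSP+m_\delta\sqrt d\,xx^{\mathsf T}\succeq0.$$

We have $\|PSP-S\|_F=O_{\mathbb P}(1)$. The operator norms of $W$ and $PSP$ are $O_{\mathbb P}(1)$, so both $d^{-1}\langle W,\sqrt d\,xx^{\mathsf T}\rangle$ and $E(PSP,\sqrt d\,xx^{\mathsf T})$ are $O_{\mathbb P}(d^{-1/2})$. Since $Pc=0$, equation (18) gives

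$$r(Q)=m_\delta\big(\gamma u+\gamma x^{(2)}-2\langle x,c\rangle x\big)+o_{\mathbb P}(1)$$

in Euclidean norm. Hence $J(Q)=\frac2d\langle W,S\rangle-E(S)-\frac12m_\delta^2\rho(x)+o_{\mathbb P}(1)$. Apply (17) and (19). □

Taking $\delta=0$ in (20) gives the upper bound in (3). Taking $\delta=\gamma^2$ and $x=0$ in (21) gives the lower bound. Both hold along every deterministic sequence of centers, so they are uniform. This completes Theorem 1.1. We now assume $\gamma>0$ and prove Theorem 1.2.

### 6.2 The worst centers

Suppose $\min(\|c\|,\|e+u\|)\to0$. Passing to subsequences, we may assume that one of the two terms tends to zero. If $\|c\|\to0$, then $\hat Qc/\sqrt d=o_{\mathbb P}(1)$, so $\langle r(\hat Q),u\rangle=\gamma\tau+o_{\mathbb P}(1)$. If $\|e+u\|\to0$, then $e^{\mathsf T}\hat Qc\ge0$ gives

$$\langle r(\hat Q),-e\rangle\ge\gamma\tau-o_{\mathbb P}(1).$$

In both cases $\|r(\hat Q)\|^2\ge\gamma^2\tau^2-o_{\mathbb P}(1)$. Then (20) with $\delta=\gamma^2$, together with (3), gives $\alpha_d(c)\to\alpha_\star(\kappa)$.

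Conversely, suppose that $\|c\|\ge\epsilon$ and $\|e+u\|\ge\epsilon$ along a subsequence. Put $y=u+e$ and $x=(\theta/\|c\|)^{1/2}y$, with $\theta>0$ fixed. Then $\langle y,e\rangle=\langle y,u\rangle=\|y\|^2/2$, and

$$2\langle x,c\rangle x=\theta\|y\|^2y,\qquad \|x^{(2)}\|\le\|x\|^2\le4\theta/\epsilon,\qquad \langle u,x^{(2)}\rangle=\|x\|^2/\sqrt d.$$

Expanding the square in $\rho$ gives

$$\rho(x)\le\gamma^2-\gamma\epsilon^4\theta+L_\epsilon\theta^2+o(1).$$

For small $\theta$, (21) with $\delta=\gamma^2$ shows that $\liminf\alpha_d(c)>\alpha_\star(\kappa)$ along the subsequence. This proves part 1.

### 6.3 The best centers

Suppose $\|c\|\to\infty$ and $\liminf\langle e,u\rangle\ge0$. Fix $\epsilon>0$ and put $y=u+\epsilon e$. Then $\langle y,c\rangle\to\infty$, so

$$x=\Big(\frac\gamma{2\langle y,c\rangle}\Big)^{1/2}y$$

satisfies $\|x\|\to0$ and $2\langle x,c\rangle x=\gamma y$. Thus $\rho(x)\to\gamma^2\epsilon^2$. Apply (21) with $\delta=0$, and let $\epsilon\downarrow0$. With (3), this gives $\alpha_d(c)\to\alpha_\star(\kappa_0)$.

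Conversely, suppose $\alpha_d(c)\to\alpha_\star(\kappa_0)$. Then (20) with $\delta=0$ forces $\|\hat Q-S\|_F=o_{\mathbb P}(\sqrt d)$ and $r(\hat Q)=o_{\mathbb P}(1)$. By (18),

$$\frac{2\hat Qc}{\sqrt d}=\gamma m_0u+o_{\mathbb P}(1),\qquad \|\hat Q\|_{\rm op}=o_{\mathbb P}(\sqrt d).$$

Since $\gamma m_0>0$, no subsequence of $\|c\|$ is bounded. Taking the inner product of the first identity with $e$, and using $e^{\mathsf T}\hat Qc\ge0$, gives $\liminf\langle e,u\rangle\ge0$. This proves part 2.

### 6.4 Centers on the diagonal

Part 1 covers $t\le0$. Let $c=tu$ with $t>0$, and set $\delta=\gamma^2/(1+2t^2)$. For every real $a$,

$$\min_s\{2s^2+(\gamma a-2ts)^2\}=\delta a^2,\qquad\text{attained at } s=\frac{\gamma at}{1+2t^2}. \tag{22}$$

Take the minimizing $s$ for $a=1$, and put $x=\sqrt s\,u$. Then $\|x^{(2)}\|\to0$ and $\rho(x)\to\delta$. So (21) gives the lower bound in (4).

For the upper bound, put $U=\sqrt d\,uu^{\mathsf T}$ and $s=u^{\mathsf T}\hat Qu/\sqrt d=O_{\mathbb P}(1)$. We have $E(U)\to1$ and $E(\hat Q-S,U)=s+o_{\mathbb P}(1)$. Also $\langle r(\hat Q),u\rangle=\gamma\tau-2ts$. Cauchy–Schwarz and (22) give

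$$2E(\hat Q-S)+\|r(\hat Q)\|^2\ge2s^2+(\gamma\tau-2ts)^2-o_{\mathbb P}(1)\ge\delta\tau^2-o_{\mathbb P}(1).$$

Inserting this in (20) proves (4). Theorems 1.2 and 1.3 are now complete.

**Remark 6.3 (The short axis is necessary).** Let $\alpha>\alpha_\star(\kappa)$, and rescale a positive definite fit with center $c$ to a matrix $R$ of trace $d$. Then $Z_i^{\mathsf T}RZ_i-2\langle Z_i,Rc\rangle$ is constant in $i$. By (10), with high probability and simultaneously for all such fits,

$$\eta\le\Gamma(0)\le\frac4{nd}\sum_i\langle Z_i,Rc\rangle^2\le\frac8d\|R\|_{\rm op}^2\|c\|^2.$$

Since $\lambda_{\min}(R)\le1$, the condition number is at least a constant times $\sqrt d/\|c\|$. The gain in (4) is therefore unavailable to fits of bounded condition number.

## 7 Two-point laws and mixtures

### 7.1 Proof of Corollary 1.4

After standardization and reflection, we have $\gamma\ge0$ and the origin becomes a center $c=a\mathbf 1$. When $\gamma\ne0$, the case $\mu\gamma<0$ corresponds to $a>0$. For $\sigma>0$ the corollary follows from Theorems 1.1 and 1.2.

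Suppose $\sigma=0$. Then $\kappa=1+\gamma^2$, $\gamma>0$, and $\xi_j^2=1+\gamma\xi_j$. The two atoms have midpoint $\gamma/2$, so the hypothesis on $|X|$ says that $a\ne\gamma/2$.

Delete the functions $h(z_j)$ from the basis. Equations (5) and (6) remain valid on the support. If $f\in\mathcal P_c$ has variance zero, then $Q_f$ is diagonal and $(\gamma-2a)q=0$, so $Q_f=0$. Thus $\|\cdot\|$ is still a norm on $\mathcal P_c$. The proofs of Lemmas 2.1, 3.1, 3.2, 4.1 and 5.1 apply unchanged with $\mathcal V=\mathcal P_c$.

*Existence.* Let $P=I-uu^{\mathsf T}$ and $Q=PRP+s\,uu^{\mathsf T}$. Up to a term independent of $i$, the value $(Z_i-c)^{\mathsf T}Q(Z_i-c)$ equals

$$Z_i^{\mathsf T}RZ_i-2sa\langle\mathbf 1,Z_i\rangle+s\langle u,Z_i\rangle^2-\sqrt d\,y(R)_i,$$

with $y(R)$ as in (13). There are two cases.

- If $a>0$ and $\alpha<1/2$, take $R=I$ and $s=\gamma/(2a)$. The first two terms sum to $d$.
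- If $a\le0$ and $\alpha<\alpha_\star(\kappa)$, take $s=1/d$, and let $R$ be a well-conditioned fit at the mean, rescaled to trace $d$. The first term is constant.

In both cases, (10) and (13) show that the remaining terms equal $\sqrt d\,y_i$ with $N(y)=o_{\mathbb P}(1)$. Lemma 3.2 cancels them with a correction $\Delta=P\Delta P$ of norm $o_{\mathbb P}(1)$. The matrix $Q+\Delta$ is positive definite with high probability, and rescaling gives a fit.

*Nonexistence for $a\le0$.* Here $\langle u,\gamma q-2Qc\rangle\ge\gamma\operatorname{tr}Q/\sqrt d$ for $Q\succeq0$. Hence, for $f\in\mathcal K_c$ and $Q=Q_f$,

$$\|f\|^2\ge2\|Q^{\rm off}\|_F^2+\gamma^2(\operatorname{tr}Q)^2/d. \tag{23}$$

This replaces (16) in Section 5.2. It remains to show that $\limsup\alpha_d(c)\le\alpha_\star(\kappa)$.

Let $S=(W-\omega_\kappa I)_+$ and $\bar m=m(\omega_\kappa)$, so that $\bar m+\omega_\kappa=\gamma^2\bar m/2$. Use $W\preceq S+\omega_\kappa I$, equation (18), and $\max_j|W_{jj}|=o_{\mathbb P}(1)$. Together with Cauchy–Schwarz and (23), they give

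$$\begin{aligned}\langle W^{\rm off},Q\rangle&\le\langle S^{\rm off},Q^{\rm off}\rangle+\big(\gamma^2\bar m/2+o_{\mathbb P}(1)\big)\operatorname{tr}Q\\&\le\sqrt{d/2}\,\big(v(\omega_\kappa)-\bar m^2+\gamma^2\bar m^2/2+o_{\mathbb P}(1)\big)^{1/2}\|f\|.\end{aligned}$$

The expression in the last parentheses tends to $\alpha_\star(\kappa)$. Since $\langle g,f\rangle=\sqrt{2d}\,\langle W^{\rm off},Q\rangle+O_{\mathbb P}(\sqrt d)\|f\|$, the required bound follows as in (17).

*Nonexistence for $\alpha>1/2$.* Expose the points in order, and consider the multilinear polynomials of degree at most two that vanish at all exposed points. Fix $\epsilon>0$. By Lemma 3.1, with high probability their dimension drops at every step until it is below $\epsilon d^2$. This takes at most $d^2/2+O(d)$ steps.

By (12) and Paley–Zygmund, each nonzero such polynomial is nonzero at a fresh point with probability at least some $\eta$ independent of $\epsilon$. With high probability, a further $2\epsilon d^2/\eta$ points reduce the dimension to zero. For small $\epsilon$ this uses fewer than $n$ points in total. Any $f\in\mathcal P_c$ vanishing on the sample then vanishes on the whole support, so $Q_f=0$. □

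### 7.2 Admissible mixtures

Consider the admissible mixtures of [1, Section 7]. These are finite or countable mixtures of product laws whose coordinates have mean zero, variance one and uniformly bounded subgaussian norm. Suppose that, after mixing, every coordinate has third moment $\gamma$ and fourth moment $\kappa>1+\gamma^2$.

**Proposition 7.1 (Mixtures).** *Theorems 1.1–1.3 hold for these laws.*

*Proof.* The basis of Section 2 remains orthonormal, because $\xi_j$ and $h(\xi_j)$ have mean zero in every component. The vector $\xi$ is isotropic and subgaussian, so (10) and (11) hold.

The eighth-moment and variance estimates of Lemma 2.1 hold conditionally on the component. In each component, $\mathbb E\phi\phi^{\mathsf T}-I$ consists of $d$ bounded $2\times2$ blocks. The conditional mean of $\phi^{\mathsf T}M\phi$ therefore differs from $\operatorname{tr}M$ by at most $Ld\|M\|_{\rm op}$, and (12) follows.

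The mixture interpolation theorem used in [1, Sections 2 and 7] states that our interpolation input holds for these laws, with every target $y$ solvable. It replaces the first paragraph of the proof of Lemma 3.2. The rest of the proofs of the three theorems use the law only through these facts. □

Centrally symmetric mixtures have $\gamma=0$. They therefore admit positive definite fits below $\alpha_\star(\kappa)$ after every deterministic shift, which removes the support restriction in [1, Theorem 7.1].

## A Earlier results and their relation to the proof

**Thresholds.** The Gaussian threshold $1/4$ was proved independently in [2], [3] and [4], following the approximate-fitting theorem of [5]. Formula (2) was predicted for rotationally invariant laws in [6] and proved for independent coordinates in [2]. These works place the center at the mean. The note [1] is the closest earlier work on moving it, and in all the cases it resolves, the threshold stays fixed. We know of no earlier result in which the threshold depends on the center or on the third moment.

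**Methods.**

- The use of statistical dimension to locate the threshold follows [5] and [8].
- Lindeberg replacement with a logarithmic barrier, followed by exact interpolation, is the strategy of [2].
- Giving the shift direction a separate weight before interpolating comes from [1, Section 6.1].
- Lemma 5.1 uses Mendelson's small-ball method [10].
- Lemma 3.1 iterates Odlyzko's subspace bound [11]. Related independence results for random tensors appear in [12].

Spectral spikes of size $\sqrt d$ appear in [2] and [3] as an obstacle to Gaussian comparison. Lemmas 6.1 and 6.2 show that, for skewed data and a displaced center, such a spike changes the threshold. These two lemmas and Lemma 3.2 are the main additions made here. Unlike the results of [1], our proofs have not been formalized.
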